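# Optimal Subgroup Error on Balls and Hypercubes at the Accuracy of Localized Conformal $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the subgroup guarantee of the localized conformal $p$-value of Wu et al. (2024) can be improved. With $n$ calibration points and bandwidth $h$, its size error on a ball or hypercube, weighted by the probability of that set, can be of order $h$. We consider all statistics that approximate the oracle conditional $p$-value equally well in root mean square, up to a constant factor and an additive term of order $(nh^d)^{-1/2}$. For fixed dimension $d\ge2$ and $n^a\le nh^d\le n^{1-a}$, with $a>0$ fixed, the smallest worst-case two-sided size error among them has exact order $\sqrt{h\log n/n}$ over balls and $\sqrt{h^d/n}\,(\log n)^{d-1/2}$ over axis-parallel hypercubes. For each class, a linear program yields an exactly uniform $p$-value that meets the error bound at every level under exchangeability alone. The lower bounds use only i.i.d. data with uniform covariates. Throughout, errors are averaged over the calibration sample.

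## 1 Introduction

Conformal inference converts an arbitrary score into a $p$-value. Let $Z_i=(X_i,V_i)\in\mathbb R^d\times\mathbb R$ consist of a covariate and a pretrained non-conformity score. We observe calibration data $\mathcal D=(Z_1,\dots,Z_n)$ and a test point $Z_N$, where $N=n+1$. Under exchangeability, a smoothed conformal $p$-value satisfies
$$\Pr(p\le\alpha)=\alpha,\qquad 0\le\alpha\le1 .$$
This identity may fail inside a subgroup $B\subset\mathbb R^d$. We measure the failure by the *size error*
$$\Delta(p;\alpha,B)=\Pr(X_N\in B)\,\{\Pr(p\le\alpha\mid X_N\in B)-\alpha\}.\tag{1}$$
For continuous covariates, no informative distribution-free method makes (1) vanish for all $B$ (Vovk, 2012; Barber et al., 2021).

Wu et al. (2024) use the random localization of Hore and Barber (2025) to define the localized conformal $p$-value (LCP). Besides exactness, they prove two properties that pull the bandwidth $h$ in opposite directions.

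- **Accuracy:** under a Hölder condition of order $\beta$, the LCP approximates the oracle conditional $p$-value at rate $h^\beta+(nh^d)^{-1/2}$ (their Theorem 3).
- **Subgroup error:** the inflation on $B$ is controlled by the covariate mass near $\partial B$ (their Theorems 4 and 7). For their two examples, balls and hypercubes, this is of order $h$ when the covariate density is bounded.

Their Remark 1 reads this as a trade-off between conditional validity and effective sample size. We ask how much of the trade-off is unavoidable.

### 1.1 Our contributions

Fix $d\ge2$ and $a>0$, and suppose $n^a\le nh^d\le n^{1-a}$. The table gives the order of the size error, first in general and then for the bandwidth order used in the simulations of Wu et al.

| | General $h$ | $d=2,\ h=n^{-1/4}$ |
|---|---|---|
| LCP, in the example of Theorem 3 | $h$ | $n^{-1/4}$ |
| Optimal worst case over balls | $\sqrt{h\log n/n}$ | $n^{-5/8}(\log n)^{1/2}$ |
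| Optimal worst case over hypercubes | $\sqrt{h^d/n}\,(\log n)^{d-1/2}$ | $n^{-3/4}(\log n)^{3/2}$ |

- For each class, we construct an exact $p$-value with the stated error for all exchangeable data and all levels. Under i.i.d. sampling with continuous conditional scores, its distance to the oracle is at most twice that of the LCP plus $O((nh^d)^{-1/2})$.
- We prove that no statistic with this accuracy, conformal or not, has two-sided error of smaller order. The logarithmic factors are therefore sharp.
- With no bandwidth or accuracy requirement, we show that a fixed amount of power against one simple alternative already forces an error of order $n^{-1/2-1/(2d)}\sqrt{\log n}$ over balls. This rate is attained too.

### 1.2 Related works

Localized calibration was introduced by Guan (2023) and randomized by Hore and Barber (2025). Min et al. (2026) and Conrad et al. (2026) give finite-sample conditional bounds for such methods. Wu et al. (2026) enlarge the effective sample size by using a batch of test points. Three other lines of work are relevant.

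- **Group-conditional validity.** Barber et al. (2021) obtain one-sided guarantees over a class of sets with a conservative threshold. Gibbs et al. (2025) obtain exact validity over a finite-dimensional space of weights, but the indicators of balls or hypercubes span an infinite-dimensional space. For errors conditional on the calibration sample, see Jung et al. (2023) and Duchi (2025). There the order $n^{-1/2}$ cannot be beaten (Areces et al., 2024). That lower bound does not apply to (1), and both of our rates are $o(n^{-1/2})$. We know of no earlier sharp bounds for (1) over these classes.
- **Geometric discrepancy.** Our constructions borrow the dual packing argument for balls (Matoušek, 1999), the prefix reduction for boxes of Nikolov (2017), and the self-balancing walk of Alweiss et al. (2021). The lower bound for balls uses Fourier decay in the spirit of Beck (1987). The one for hypercubes uses the sharp small ball estimate for the Brownian sheet, due to Talagrand (1994) for $d=2$ and recently established for $d\ge3$ (Wengiel, 2026; Bilyk et al., 2026). See also Wei (2026) and Lei (2026) on Tusnády's problem. We claim no new discrepancy or small ball result. Such results do not by themselves bound (1) from below, because tests may randomize and errors may cancel between samples.
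- **Bias and variance.** Our lower bounds show that small variance forces bias, as in Low (1995) and Derumigny and Schmidt-Hieber (2023). For balls we combine this idea with the mixture method of Ingster and Suslina (2003).

### 1.3 Organization and notations

Section 2 constructs the new $p$-value, Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the Appendix.

**Notations.** The dimension $d\ge2$ is fixed, $[N]=\{1,\dots,N\}$ and $\mathcal Q=[0,1]^d$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal Q)$. The Euclidean norm is $|\cdot|$. Balls are Euclidean, and boxes and hypercubes are axis-parallel. The positive constants $c,C$ may change between lines and never depend on $n$ or $h$.

## 2 Projected localized conformal $p$-values

### 2.1 Recap: localization and accuracy

Let $H(x,x')=h^{-d}K\{(x-x')/h\}$, where $K$ is the standard Gaussian density or the uniform density on a centered ball. Draw $\tilde X$ from $H(X_N,\cdot)$ and $\xi\sim\mathrm U[0,1]$. The LCP is
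$$p_{\rm L}=\sum_{i=1}^n w_i\,\mathbb I\{V_N\le V_i\}+\xi w_N,\qquad w_i=\frac{H(X_i,\tilde X)}{\sum_{k=1}^N H(X_k,\tilde X)}.$$
Its validity comes from weighted exchangeability: given $\tilde X$ and the unordered sample, each sample point is the test point with probability equal to its weight. We write
$$s=nh^d$$
for the effective sample size, and always assume $n\ge2$ and $1\le s\le n$.

Let $\mathcal P$ be the set of laws of $(X,V)$ whose conditional distribution functions $F_{V\mid X=x}$ are continuous. Under i.i.d. sampling from $P\in\mathcal P$, the oracle $p$-values $U_i=1-F_{V\mid X=X_i}(V_i)$ are i.i.d. uniform and independent of the covariates. For a possibly randomized statistic $p\in[0,1]$ of $Z_1,\dots,Z_N$, put
$$\mathcal E_P(p)=\{\mathbb E_P(p-U_N)^2\}^{1/2}.$$
We call $p$ *$A$-accurate* if
$$\mathcal E_P(p)\le A\{\mathcal E_P(p_{\rm L})+s^{-1/2}\}\quad\text{for all }P\in\mathcal P.\tag{2}$$

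### 2.2 From localized to projected $p$-values

Let $\mathfrak B$ be the class of all closed balls or of all closed boxes. We assign fractional ranks to all $N$ points at once. For a doubly stochastic $N\times N$ matrix $\Pi$, let $F_i^\Pi$ be the distribution function with density $N\Pi_{il}$ on $((l-1)/N,l/N]$. Given a tolerance $\varepsilon\ge0$, call $\Pi$ *feasible* if
$$\Big|\sum_{i:X_i\in B}\{F_i^\Pi(l/N)-l/N\}\Big|\le N\varepsilon\qquad\text{for all }B\in\mathfrak B,\ l\in[N].\tag{3}$$
The matrix with all entries $1/N$ is always feasible. For $y\in[0,1]^N$ define
$$\operatorname{cost}(\Pi,y)^2=\frac1N\sum_{i=1}^N\int(t-y_i)^2\,dF_i^\Pi(t).$$

> **Algorithm 1: The projected LCP**
>
> **Input:** data $Z_1,\dots,Z_N$; kernel $H$; class $\mathfrak B$; tolerance $\varepsilon$.
>
> 1. For each $i\in[N]$, compute the LCP $\hat p_i$ of $Z_i$ against the other $n$ points, using its own draws $(\tilde X_i,\xi_i)$.
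> 2. Among feasible matrices minimizing $\operatorname{cost}(\Pi,\hat p)^2$, let $\hat\Pi$ be the one with least Frobenius norm.
> 3. Draw $p^*$ from $F_N^{\hat\Pi}$.
>
> **Output:** $p^*$.

The constraints involve $B$ only through its *trace* $\{i:X_i\in B\}$. Minimizing the squared cost is therefore a linear program of polynomial size for fixed $d$. Exact moment constraints of a similar form occur in vector quantile regression (Carlier et al., 2016) and in the dual program of Gibbs et al. (2025). Here the issue is how small $\varepsilon$ can be before accuracy is lost.

### 2.3 Basic properties

**Theorem 1.** *If $Z_1,\dots,Z_N$ are exchangeable, then $p^*\sim\mathrm U[0,1]$ and $|\Delta(p^*;\alpha,B)|\le\varepsilon$ for all $\alpha\in[0,1]$ and $B\in\mathfrak B$.*

To state the accuracy result, define
$$r_{\mathfrak B}=\begin{cases}\sqrt{h\log n/n}&\text{for balls},\\[2pt] \sqrt{h^d/n}\,(\log n)^{d-1/2}&\text{for boxes}.\end{cases}$$

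**Assumption 1.** *For a fixed $a>0$, we have $n^a\le s\le n^{1-a}$.*

This covers $h\asymp n^{-\kappa}$ for every $0<\kappa<1/d$. In particular, it covers the choice $h\asymp n^{-1/(2\beta+d)}$ that optimizes the accuracy bound of Wu et al.

**Theorem 2 (Accuracy).** *There is a constant $C$, depending only on $d$, such that Algorithm 1 with $\varepsilon=Cr_{\mathfrak B}$ satisfies*
$$\mathcal E_P(p^*)\le2\,\mathcal E_P(p_{\rm L})+Cs^{-1/2}\qquad\text{for all }P\in\mathcal P.$$
*For balls this holds whenever $1\le s\le n$. For boxes it holds under Assumption 1 for $n\ge n_0(a,d)$.*

Neither theorem needs a covariate density or smoothness in $x$.

**Remark 1.** Theorem 1 transfers to the label screening problem of Wu et al. Let $V_{i,t}\in[0,1]$ be the label scores of point $i$. Let $\bar V_i$ be its largest score among null labels, or $-1$ if there are none. Write $p^*(v)$ for the output with calibration scores $\bar V_i$ and test score $v$, using the same random numbers for all $v$. Retain label $t$ when $p^*(V_{N,t'})\le\alpha$ for every $t'$ with $V_{N,t'}\ge V_{N,t}$. A false retention implies $p^*(\bar V_N)\le\alpha$. Under exchangeability, the family-wise error rate is thus at most $\alpha$ marginally, and at most $\alpha+\varepsilon/\Pr(X_N\in B)$ given $X_N\in B\in\mathfrak B$. We do not analyze the power of this rule.

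## 3 Limits of conditional testing

### 3.1 Warm-up: the error of the LCP

We first check that the order $h$ belongs to the LCP itself and cannot be removed by a sharper analysis.

**Theorem 3.** *Fix a ball or hypercube $B\subset(0,1)^d$ of positive volume. Let the data be i.i.d., with $X$ uniform on $\mathcal Q$ and $V=\mathbb I\{X\in B\}+V'$, where $V'\sim\mathrm U[0,1]$ is independent of $X$. For all sufficiently small $h$ with $s\ge1$,*
$$\Delta(p_{\rm L};\alpha,B)\ge c\,\alpha(1-\alpha)h,$$
*where $c$ depends only on $B$ and $K$.*

### 3.2 Arbitrary tests on balls

All remaining lower bounds use one family of laws. Put $\zeta(v)=2v-1$. For $\|f\|_\infty\le1/2$, let $P_f$ have density
$$1+f(x)\zeta(v),\qquad (x,v)\in\mathcal Q\times[0,1].$$
Write $\mathbb E_f$ for expectation under i.i.d. sampling from $P_f$. The covariate is always uniform, and under $P_0$ it is independent of the score.

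A test is a rejection probability $\phi(\mathcal D,x,v)\in[0,1]$. Define
$$\gamma(\phi)=\mathbb E_0\{\phi(\mathcal D,Z_N)\zeta(V_N)\},\qquad \sigma^2(\phi)=\int_{\mathcal Q}\operatorname{Var}_0\Big\{\int_0^1\phi(\mathcal D,x,v)\,dv\Big\}dx.$$
The first quantity is power minus size, against an outlier whose score has density $2v$. The second is the variance of the local type I error, so it plays the role of an inverse effective sample size.

**Theorem 4.** *There is $c>0$, depending only on $d$, with the following property. Let $\phi$ be any test with $\gamma=\gamma(\phi)>0$, and let $b>0$ satisfy*
$$b\le c\gamma^{10},\qquad nb^d\sigma^2(\phi)\le c\gamma^2,\qquad \log(1/b)\le nb.$$
*Then for every $\alpha$ there are a law $P_f$ and a ball $B$ such that*
$$\big|\mathbb E_f[(\phi-\alpha)\mathbb I\{X_N\in B\}]\big|\ge c\,\gamma\sqrt{b\log(1/b)/n}.$$

Since $\sigma^2\le1$ for every test, this gives a floor that no choice of bandwidth or method can pass. The number $\alpha(1-\alpha)$ below is the value of $\gamma$ for the oracle test.

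**Theorem 5 (The price of nontrivial power).** *Fix $\alpha\in(0,1)$ and $0<\gamma_0<\alpha(1-\alpha)$. As $n\to\infty$,*
$$\inf_{\phi:\,\gamma(\phi)\ge\gamma_0}\ \sup_{P}\ \sup_{\text{balls }B}\big|\mathbb E_P[(\phi-\alpha)\mathbb I\{X_N\in B\}]\big|\asymp n^{-1/2-1/(2d)}\sqrt{\log n}.$$
*The supremum may be taken over all i.i.d. laws or over all exchangeable laws.*

### 3.3 The optimal trade-off

Our main lower bound matches Theorems 1 and 2 throughout the range of Assumption 1.

**Theorem 6 (Optimality).** *Suppose Assumption 1 holds, and fix $A\ge1$ and $0<\alpha_0<\alpha_1<1$. There is $c>0$ such that the following holds for all large $n$ and for either class $\mathfrak B$. For every $A$-accurate statistic $p$, there are $\alpha\in[\alpha_0,\alpha_1]$, $B\in\mathfrak B$ and an i.i.d. law $P_f$ under which*
$$|\Delta(p;\alpha,B)|\ge c\,r_{\mathfrak B}.$$
*For boxes, $B$ can be taken to be a translate of the unit hypercube.*

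Hence, for every sufficiently large fixed $A$, the minimax size error among $A$-accurate statistics has exact order $r_{\mathfrak B}$. If $p$ is exactly uniform, then $\Delta(p;\alpha,B^c)=-\Delta(p;\alpha,B)$. The theorem then gives an inflation of the type I error on $B$ or on its complement.

**Remark 2.** For balls, the proof uses (2) only at $P_0$. Its least favorable functions $f$ have $\beta$-Hölder constant $O(\{\log n/(nh^{1+2\beta})\}^{1/2})$ for $0<\beta\le1$. This tends to zero at $h\asymp n^{-1/(2\beta+d)}$, so at that bandwidth the bound persists under the smoothness assumption of Wu et al. For hypercubes, the proof uses (2) on a shrinking neighborhood of $P_0$, and the least favorable $f$ are step functions.

## 4 Concluding remarks

Two limits of these results deserve mention. First, the lower bounds concern two-sided error, which is the relevant notion if the exactness of the LCP is to be kept. They do not restrict the inflation alone of a $p$-value that may be conservative.

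Second, Algorithm 1 shows what is attainable, but its constants are not optimized and its linear program is large. It also treats one class and one test point at a time. A fast version, and a version controlling the false discovery rate over many test points, remain to be developed.

# Appendix

## A Technical details

### A.1 Proof of Theorem 1

The cost minimizers form a nonempty polytope, so $\hat\Pi$ is unique. It is measurable, being the limit of the ridge-penalized solutions as the penalty vanishes. By uniqueness, permuting the exchangeable tuples $(Z_i,\tilde X_i,\xi_i)$ permutes the rows of $\hat\Pi$. Hence, for any Borel set $B$,
$$\Delta(p^*;\alpha,B)=\frac1N\,\mathbb E\sum_{i:X_i\in B}\{F_i^{\hat\Pi}(\alpha)-\alpha\}.$$
The sum is linear in $\alpha$ between consecutive multiples of $1/N$. For $B\in\mathfrak B$, constraint (3) therefore bounds it by $N\varepsilon$. For $B=\mathbb R^d$ it vanishes, because the columns of $\hat\Pi$ sum to one. ∎

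### A.2 Proof of Theorem 2

The main step shows that the oracle $p$-values are close to a feasible matrix.

**Lemma A.1.** *Under the conditions of Theorem 2, fix any covariates $x_1,\dots,x_N$, and let $U_1,\dots,U_N$ be i.i.d. uniform. Then $\mathbb E\min_{\Pi\text{ feasible}}\operatorname{cost}(\Pi,U)^2\le C/s$.*

Assume the lemma for now. Let $\Pi'$ attain the minimum, and put $\delta^2=N^{-1}\sum_i(\hat p_i-U_i)^2$. The triangle inequality and the optimality of $\hat\Pi$ give
$$\operatorname{cost}(\hat\Pi,U)\le\operatorname{cost}(\hat\Pi,\hat p)+\delta\le\operatorname{cost}(\Pi',\hat p)+\delta\le\operatorname{cost}(\Pi',U)+2\delta.$$
By symmetry, $\mathbb E\operatorname{cost}(\hat\Pi,U)^2=\mathcal E_P(p^*)^2$ and $\mathbb E\delta^2=\mathcal E_P(p_{\rm L})^2$. Applying the lemma conditionally on the covariates proves the theorem.

*Proof of Lemma A.1.* Let $\mathcal S$ be the family of traces. On an event of probability at least $1-1/N$, we construct distribution functions $F_i$ on $[0,1]$ such that:

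1. their average is the uniform distribution function;
2. they satisfy (3);
3. the expectation of $N^{-1}\sum_i\int(t-U_i)^2dF_i(t)$, restricted to this event, is at most $C/s$.

This suffices. Setting $\Pi_{il}=F_i(l/N)-F_i((l-1)/N)$ moves mass by at most $1/N$. Off the event we use the constant matrix, whose cost is at most one.

**Balls.** We use the packing lemma (Haussler, 1995; Matoušek, 1999, Section 5.3). If a set system on a finite ground set has at most $C_1m^d$ traces on any $m$ elements, then any subfamily that is $h$-separated in $L^1(\lambda)$ has at most $C_2h^{-d}$ members. Here $\lambda$ is any probability measure, $0<h\le1$, and $C_2$ depends only on $C_1$ and $d$.

Any $m$ balls in $\mathbb R^d$ produce $O(m^d)$ membership patterns. The packing lemma therefore applies to the sets $\{S\in\mathcal S:i\in S\}$, $i\in[N]$. Take a maximal separated subfamily. For each probability $\lambda$ on $\mathcal S$, this gives a map $\pi:[N]\to[N]$ with at most $C_2h^{-d}$ values such that
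$$\mathbb E_{S\sim\lambda}M(S,\pi)\le Nh,\qquad M(S,\pi)=\#\{i:\mathbb I\{i\in S\}\ne\mathbb I\{\pi(i)\in S\}\}.$$
By the minimax theorem for finite games, there is a distribution $\Lambda$ on such maps with $\mathbb E_{\pi\sim\Lambda}M(S,\pi)\le Nh$ for every $S\in\mathcal S$.

Fix $\pi$ and call its fibers clusters. If $U_i$ has rank $k$ in a cluster of size $m$, let $F_i^\pi$ be the uniform law on $[(k-1)/m,k/m]$. Put $F_i=\mathbb E_{\pi\sim\Lambda}F_i^\pi$. The $F_i^\pi$ average to the uniform law within each cluster, which gives property 1.

The $k$th uniform order statistic has its mean in $[(k-1)/m,k/m]$ and variance at most $1/(4m)$. Each cluster thus contributes at most $2$ to $\mathbb E\sum_i\int(t-U_i)^2dF_i^\pi$. There are at most $C_2h^{-d}$ clusters, which gives property 3.

For property 2, fix $S$ and $\alpha$. Since the terms $F_i^\pi(\alpha)-\alpha$ sum to zero on each cluster,
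$$Y^\pi:=\sum_{i\in S}\{F_i^\pi(\alpha)-\alpha\}=\sum_i\big[\mathbb I\{i\in S\}-\mathbb I\{\pi(i)\in S\}\big]\{F_i^\pi(\alpha)-\alpha\}.$$
Up to sign, a cluster contributes the sum of a sample drawn without replacement from a centered population of range at most one. Different clusters are independent. Hoeffding's (1963, Theorem 4) comparison with sampling with replacement gives $\mathbb Ee^{tY^\pi}\le e^{t^2M(S,\pi)/8}$.

It follows that $\|Y^\pi\|_{L^q}\le C\sqrt{qM(S,\pi)}$ for $q\ge1$. By Minkowski's and Jensen's inequalities,
$$\|\mathbb E_{\pi\sim\Lambda}Y^\pi\|_{L^q}\le C\sqrt{qNh}.$$
Take $q=(2d+4)\log N$. Markov's inequality bounds $|\mathbb E_{\pi\sim\Lambda}Y^\pi|$ by $C\sqrt{Nh\log N}$, except with probability $N^{-2d-4}$. Sauer's lemma gives $|\mathcal S|\le N^{2d+2}$. A union bound over $S$ and $\alpha=l/N$ proves property 2.

**Boxes.** Order the points by their last coordinate. Replace the other $d-1$ coordinates by ranks, breaking ties arbitrarily, and put $J=1+\lceil\log_2N\rceil$. Each point lies in $J^{d-1}$ products of dyadic rank intervals. Let $a_i$ be its incidence vector, scaled to unit length.

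A rank interval is a disjoint union of at most $2J$ dyadic intervals. Each of the at most $N^{2d}$ traces therefore has the form
$$\mathbb I\{i\in S\}=(a_i^\top v)\,\mathbb I\{t'<i\le t\},\qquad |v|\le(2J)^{d-1}.\tag{4}$$

Divide $[0,1]$ into $M=\lceil\sqrt s\rceil$ equal bins. We assign points to bins by a version of the self-balancing walk driven by the $U_i$. Start from vectors $T_0^l=0$, $l\in[M]$. At step $i$, set
$$\pi_{il}=1/M-a_i^\top T_{i-1}^l/s.$$
Call the step *regular* if all $\pi_{il}$ lie in $[0,2/M]$. At a regular step, let $L_i$ be the least $l$ with $U_i\le\sum_{k\le l}\pi_{ik}$, and put $y_{il}=\mathbb I\{L_i=l\}$. Otherwise put $y_{il}=\pi_{il}$. Then update
$$T_i^l=T_{i-1}^l+a_i(y_{il}-1/M)=(I-a_ia_i^\top/s)T_{i-1}^l+a_i\eta_{il},\qquad \eta_{il}=y_{il}-\pi_{il}.$$
By induction $\sum_lT_i^l=0$, so $\sum_l\pi_{il}=1$ and the construction is well defined. The $\eta_{il}$ are martingale differences in $i$, bounded by one, with conditional variance at most $2/M$. The sums $\sum_{k\le l}\eta_{ik}$ are also bounded by one.

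For fixed $t$ and $v$, define $v_t=v$, $v_{i-1}=(I-a_ia_i^\top/s)v_i$ and $b_i=a_i^\top v_i$. These are deterministic, and $|v_{i-1}|^2\le|v_i|^2-b_i^2/s$. Unrolling the recursion gives
$$v^\top T_t^l=\sum_{i\le t}b_i\eta_{il},\qquad |b_i|\le|v|,\qquad\sum_{i\le t}b_i^2\le s|v|^2.\tag{5}$$

Apply (5) with $v=a_i$ and $t=i-1$. The martingale Bernstein inequality (Freedman, 1975) yields
$$\Pr\big(|a_i^\top T_{i-1}^l|>s/M\big)\le2\exp\Big\{-\frac{(s/M)^2}{4s/M+2s/(3M)}\Big\}\le2e^{-s/(5M)}.$$
Since $s\ge n^a$, all steps are regular with probability at least $1-1/(2N)$ for large $n$. On that event, let $G_i$ be the distribution function of the uniform law on bin $L_i$.

Put $\bar T_t^l=\sum_{k\le l}T_t^k$. By (4),
$$\sum_{i\in S}\{G_i(l/M)-l/M\}=v^\top(\bar T_t^l-\bar T_{t'}^l).$$
Sum (5) over bins, apply Azuma's inequality with a union bound, and interpolate linearly in the level. With probability at least $1-1/N$, all steps are regular and
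$$\sup_{S\in\mathcal S,\ \alpha}\Big|\sum_{i\in S}\{G_i(\alpha)-\alpha\}\Big|\le D:=C\sqrt s\,(\log N)^{d-1/2}.\tag{6}$$

To bound the cost, put $\delta_{il}=a_i^\top\bar T_{i-1}^l/s$. Then $\sum_{k\le l}\pi_{ik}=l/M-\delta_{il}$, and (5) gives $\mathbb E\delta_{il}^2\le1/s$. At a regular step, every point of bin $L_i$ is within $3/M+|\delta_{iL_i}|$ of $U_i$. Moreover, $\delta_{il}$ is determined before step $i$, so
$$\mathbb E\big[\delta_{iL_i}^2\,\mathbb I\{\text{step }i\text{ is regular}\}\big]\le\frac2M\sum_l\mathbb E\delta_{il}^2\le\frac2s.$$
Thus the $G_i$ have property 3.

It remains to make their average exactly uniform. Let $\bar G=N^{-1}\sum_iG_i$, and let $F_i$ be the image of $G_i$ under the map $\bar G$. Because $\bar G$ is continuous, property 1 holds. Taking $S=[N]$ in (6) gives $|\bar G(t)-t|\le D/N$. This is at most $s^{-1/2}$ for large $n$, since $s\le n^{1-a}$, so property 3 is preserved.

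Finally, $F_i(\alpha)=G_i(\alpha')$, where $\alpha'$ is the largest solution of $\bar G(\alpha')=\alpha$ in $[0,1]$. Since $|\alpha'-\alpha|\le D/N$, the $F_i$ satisfy (6) with bound $2D\le CNr_{\mathfrak B}$. This is property 2. ∎

### A.3 Proof of Theorem 3

Condition on $\tilde X$ and the unordered sample, and put $W=\sum_iw_i\mathbb I\{X_i\in B\}$. List the points by decreasing score and give them consecutive subintervals of $[0,1]$, with lengths equal to their weights. The LCP is uniform on the interval of the test point.

By weighted exchangeability, $p_{\rm L}$ is therefore conditionally uniform. The points in $B$ come first, so $X_N\in B$ exactly when $p_{\rm L}\le W$, almost surely. Hence
$$\Delta(p_{\rm L};\alpha,B)=\mathbb E\{\min(\alpha,W)-\alpha W\}\ge\alpha(1-\alpha)\,\mathbb E\{W(1-W)\}.$$

Write $H_i=H(X_i,t)$, so that $\mathbb EH_i\le1$, and use the convention $0/0=0$. Jensen's inequality in $X_2,\dots,X_n$ gives
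$$\begin{aligned}\mathbb E\{W(1-W)\}&=\mathbb E[W\,\mathbb I\{X_N\notin B\}]=n\int\mathbb E\frac{H_1H_N\mathbb I\{X_1\in B,X_N\notin B\}}{\sum_kH_k}\,dt\\&\ge\frac{n}{n+2\|K\|_\infty h^{-d}}\int\mathbb E[H_1\mathbb I\{X_1\in B\}]\;\mathbb E[H_N\mathbb I\{X_N\notin B\}]\,dt.\end{aligned}$$
The prefactor is bounded below because $s\ge1$. Both expectations are bounded below when $t$ is within $ch$ of $\partial B$, and this set has volume of order $h$. ∎

### A.4 Proof of Theorem 4

We hide a small change of the score distribution in a random thin spherical shell. Constants in this proof depend only on $d$, and $b$ is small because $b\le c\gamma^{10}\le c$.

Fix a nonzero smooth function $\psi$, supported in $[-1,1]$, with $|\psi|\le1$ and $\int t^m\psi(t)\,dt=0$ for $0\le m<d$. Independently draw $z$ uniformly from $[-3,4]^d$, $R$ uniformly from $[1,2]$, and a fair sign $\epsilon$. Put
$$g(x)=\psi\Big(\frac{|x-z|-R}{b}\Big),\qquad f=\epsilon\tau g,\qquad\tau^2=\frac{c_1\log(1/b)}{nb}.$$
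The constant $c_1\le1/4$ is chosen below, and $\tau\le1/2$ by hypothesis. Write $\bar{\mathbb E}$ for expectation over this prior, and use primes for an independent copy.

We have $g(x)=-\int\mathbb I\{|x-z|\le R+bt\}\,d\psi(t)$, a signed mixture of ball indicators with bounded total mass. It is therefore enough to prove
$$\bar{\mathbb E}\big[\epsilon\,\mathbb E_f\{(\phi-\alpha)g(X_N)\}\big]\ge c\gamma\tau b.\tag{7}$$

**Typical overlaps.** For $x\in\mathcal Q$, the quantity $\bar{\mathbb E}\{g(x)^2\mid R\}$ does not depend on $x$ and is of order $b$. Thus $\kappa=\bar{\mathbb E}g(x)^2\asymp b$ is constant on $\mathcal Q$, and the first of the following bounds holds:
$$\bar{\mathbb E}\{\langle g^2,g'^2\rangle\mid R,R'\}\le Cb^2,\qquad\bar{\mathbb E}\{\langle g,g'\rangle^2\mid R,R'\}\le Cb^{d+2}.\tag{8}$$

For the second, let $g_0$ be the function $g$ with $z=0$. Its Fourier transform is
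$$\hat g_0(\omega)=b\int\psi(t)\Phi_\omega(R+bt)\,dt,\qquad\Phi_\omega(r)=r^{d-1}\int_{\mathbb S^{d-1}}e^{-ir\omega^\top u}\,du.$$
The Fourier transform of a smooth density on the sphere is $O\{(1+|\omega|)^{-(d-1)/2}\}$ (Stein, 1993, Chapter VIII). Hence, for $r\in[1/2,3]$ and $m\le d$,
$$|\Phi_\omega^{(m)}(r)|\le C(1+|\omega|)^{m-(d-1)/2}.$$
When $1+|\omega|\ge1/b$, use this with $m=0$. Otherwise use Taylor's formula with $m=d$ and the vanishing moments of $\psi$. Both cases give $|\hat g_0(\omega)|\le Cb^{(d+1)/2}$. Averaging over $z$ and applying Plancherel's theorem,
$$\bar{\mathbb E}\{\langle g,g'\rangle^2\mid R,R',z'\}\le\|g_0*(g'\mathbb I_{\mathcal Q})\|_{L^2(\mathbb R^d)}^2\le Cb^{d+1}\|g'\|^2\le Cb^{d+2}.$$

**Large overlaps.** We always have $|\langle g,g'\rangle|\le Cb$. Suppose that $|R-R'|\ge\sqrt b$ and that the two shells meet. Then $|z-z'|\ge\sqrt b/2$. Write $x=z+ru$ with $|r-R|\le b$ and $|u|=1$, so that
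$$|x-z'|^2=r^2+|z-z'|^2+2ru^\top(z-z').$$
Membership in the second shell confines the component of $u$ along $z-z'$ to an interval of length $C\sqrt b$. For $d\ge2$, such $u$ have spherical measure at most $Cb^{1/4}$. Hence $|\langle g,g'\rangle|\le Cb^{5/4}$ whenever $|R-R'|\ge\sqrt b$.

Put $\Gamma=n\tau^2|\langle g,g'\rangle|$, and choose $c_1$ so that $\Gamma\le\frac14\log(1/b)$ always. Then
$$e^\Gamma-1\le Q(R,R'):=b^{-1/4}\,\mathbb I\{|R-R'|<\sqrt b\}+Cb^{1/4}\log(1/b),\qquad\bar{\mathbb E}Q\le Cb^{1/5}.\tag{9}$$

**The mixture.** Let $L_f=\prod_{i\le n}\{1+f(X_i)\zeta(V_i)\}$. Since $\mathbb E_0L_fL_{f'}=(1+\langle f,f'\rangle/3)^n$,
$$|\mathbb E_0L_fL_{f'}-1|\le e^\Gamma-1\le\Gamma e^\Gamma.$$
Define $M_0(x)=\bar{\mathbb E}\{\epsilon L_fg(x)\}$ and $M_1(x)=\bar{\mathbb E}\{L_fg(x)^2\}$. Their $P_0$-means are $0$ and $\kappa$. By (8) and (9),
$$\begin{aligned}\mathbb E_0\|M_0\|^2&=\bar{\mathbb E}\big[\epsilon\epsilon'\langle g,g'\rangle(\mathbb E_0L_fL_{f'}-1)\big]\le n\tau^2\,\bar{\mathbb E}\big[\langle g,g'\rangle^2(1+Q)\big]\le Cn\tau^2b^{d+2},\\ \mathbb E_0\|M_1-\kappa\|^2&=\bar{\mathbb E}\big[\langle g^2,g'^2\rangle(\mathbb E_0L_fL_{f'}-1)\big]\le Cb^{2+1/5}.\end{aligned}$$

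Put $\phi^{(0)}=\int_0^1\phi\,dv$ and $\phi^{(1)}=\int_0^1\phi\,\zeta\,dv$. The left side of (7) equals
$$\mathbb E_0\langle\phi^{(0)}-\alpha,M_0\rangle+\tau\,\mathbb E_0\langle\phi^{(1)},M_1\rangle.$$
Because $M_0$ is centered, we may replace $\alpha$ by $\mathbb E_0\phi^{(0)}(x)$ in the first term. By Cauchy–Schwarz, the expression is at least
$$\tau\big\{\kappa\gamma-Cb^{11/10}-Cb\,\sigma(\phi)\sqrt{nb^d}\big\}.$$
For $c$ small enough, the hypotheses make this at least $\tau\kappa\gamma/2$. This proves (7). ∎

### A.5 Proof of Theorem 5

We need the accuracy of the LCP on the family $P_f$.

**Lemma A.2.** *For $\|f\|_\infty\le1/2$, we have $\mathcal E_{P_f}(p_{\rm L})\le C(\|f\|+s^{-1/2})$.*

*Proof.* Under $P_f$, $\Pr(V\ge v\mid X=x)=1-v+f(x)v(1-v)$. In particular,
$$|U_N-(1-V_N)|\le|f(X_N)|/4.\tag{10}$$
Condition on the covariates, $\tilde X$ and $V_N$. The variance of $p_{\rm L}$ is then at most $\sum_iw_i^2$, and its mean is within $w_N+\sum_iw_i|f(X_i)|$ of $1-V_N$. By Jensen's inequality and weighted exchangeability,
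$$\mathbb E_f(p_{\rm L}-1+V_N)^2\le3\,\mathbb E\sum_iw_i^2+2\,\mathbb E\sum_iw_if(X_i)^2=3\,\mathbb Ew_N+2\|f\|^2.$$
Finally, with $H_i=H(X_i,t)$,
$$\mathbb Ew_N=\int\mathbb E\frac{H_N^2}{\sum_kH_k}\,dt\le\frac1N\int\sup_{x\in\mathcal Q}H(x,t)\,dt\le\frac Cs.$$
Together with (10), this proves the lemma. ∎

For the lower bound in Theorem 5, apply Theorem 4 with $b=c'n^{-1/d}$, where $c'$ is small in terms of $\gamma_0$. Its conditions hold for large $n$, since $\sigma^2\le1$ and $d\ge2$.

For the upper bound, reject when $p^*\le\alpha$, taking $s$ to be a large constant. Theorem 1 gives the stated error. Theorem 2 and Lemma A.2 give $\mathcal E_{P_0}(p^*)^2\le C/s$. Under $P_0$, the events $\{p^*\le\alpha\}$ and $\{U_N\le\alpha\}$ therefore differ with probability at most $2t+C/(st^2)$, for any $t>0$. Taking $t=s^{-1/3}$ shows that $\gamma\ge\alpha(1-\alpha)-Cs^{-1/3}\ge\gamma_0$. ∎

### A.6 Proof of Theorem 6

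**Accuracy at a single level.** Let $\phi_\alpha(\mathcal D,x,v)$ be the probability that $p\le\alpha$ given the data. Put
$$e_\alpha=\phi_\alpha-\mathbb I\{1-v\le\alpha\},\qquad\bar e_\alpha(\mathcal D,x)=\int_0^1|e_\alpha|\,dv.$$
Any function $0\le y\le1$ satisfies $(\int y)^2\le4\int|u-\alpha|\,y(u)\,du$. Also,
$$\int_0^1|u-\alpha|\,\big|\mathbb I\{p\le\alpha\}-\mathbb I\{u\le\alpha\}\big|\,d\alpha=(p-u)^2/2.$$
Use these facts with $u=1-v$, and note that $P_f$ has density at least $1/2$. Combining them with (2), (10) and Lemma A.2 gives
$$\int_0^1\mathbb E_f\|\bar e_\alpha\|^2\,d\alpha\le4\,\mathbb E_f(p-1+V_N)^2\le C/s\qquad\text{whenever }\|f\|^2\le1/s.\tag{11}$$

**Balls.** By (11) with $f=0$, some $\alpha\in[\alpha_0,\alpha_1]$ has $\mathbb E_0\|\bar e_\alpha\|^2\le C/s$. At this level,
$$\sigma^2(\phi_\alpha)\le C/s,\qquad\gamma(\phi_\alpha)\ge\alpha(1-\alpha)-Cs^{-1/2}.$$
For large $n$, Theorem 4 therefore applies with $b=c'h$ and a small constant $c'$. Assumption 1 gives $\log(1/b)\asymp\log n$, which proves the claim.

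**Hypercubes.** For a dyadic interval $I$, let $\chi_I$ take the values $|I|^{-1/2}(-1,1,1,-1)$ on its four quarters and zero elsewhere. These functions are orthonormal, and so are their tensor products $\chi_R$.

The dyadic rectangles $R\subset\mathcal Q$ of volume $2^{-j}$ come in $q=\binom{j+d-1}{d-1}$ shapes, so there are $k=q2^j$ of them. Summing over these rectangles, with independent standard normal $g_R$, define
$$G=\sum_Rg_R\chi_R,\qquad\|y\|_\square=\sup_{u\in\mathcal Q}\Big|\int_{x\in\mathcal Q,\ x\ge u}y(x)\,dx\Big|.$$
The next lemma is the form of the small ball estimate that we need. It is proved in Section A.7.

**Lemma A.3.** *There is $c_0>0$, depending only on $d$, such that the following holds for all $j\ge1$. If a random function $Y$ satisfies $\mathbb E\|Y-G\|^2\le c_0k$ and $\|Y\|_\square\le t$ almost surely, then $t\ge c_0j^{d-1/2}k^{-1/2}$.*

Let $\Lambda$ be a large constant, and take the least $j$ with $k\ge\Lambda h^{-d}$. Then $k\asymp h^{-d}$ and $j\asymp\log n$. Put
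$$\tau=(2ks)^{-1/2},\qquad f=\tau G,\qquad\Omega=\{g:\|G\|^2<2k,\ \|G\|_\infty<\sqrt k\log n\}.$$
The function $G$ is constant on each of $2^{d(j+2)}$ cubes, and its value on each is $N(0,k)$. Also $\|G\|^2\sim\chi^2_k$. Hence $\Pr(\Omega)\to1$. On $\Omega$ we have $\|f\|^2\le1/s$ and $\|f\|_\infty\le s^{-1/2}\log n\to0$.

Let $\bar{\mathbb E}$ now denote expectation over $g$ given $\Omega$. By (11), some $\alpha\in[\alpha_0,\alpha_1]$ satisfies
$$\bar{\mathbb E}\,\mathbb E_f\|\bar e_\alpha\|^2\le C_1/s,\tag{12}$$
where $C_1$ does not depend on $\Lambda$. The pointwise size error at this level is
$$m_f(x):=\Pr\nolimits_f(p\le\alpha\mid X_N=x)-\alpha=\alpha(1-\alpha)f(x)+\beta_f(x)+f(x)\tilde\beta_f(x),\tag{13}$$
where $\beta_f=\mathbb E_f\int_0^1e_\alpha\,dv$ and $\tilde\beta_f=\mathbb E_f\int_0^1e_\alpha\zeta\,dv$. By (12), the last term satisfies $\bar{\mathbb E}\|f\tilde\beta_f\|^2=o(1/s)=o(\tau^2k)$.

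We next show that $\beta_f$ varies too little with $f$ to cancel the first term of (13). The scores
$$\ell_R=\sum_{i\le n}\frac{\chi_R(X_i)\zeta(V_i)}{1+f(X_i)\zeta(V_i)}$$
are sums of independent centered terms under $P_f$. By orthonormality, $\mathbb E_f(\sum_Rc_R\ell_R)^2\le n\sum_Rc_R^2$ for any coefficients $c_R$. Since $\partial\beta_f(x)/\partial g_R=\tau\,\mathbb E_f(\ell_R\int e_\alpha\,dv)$, Cauchy–Schwarz gives
$$|\nabla_g\beta_f(x)|^2\le n\tau^2\,\mathbb E_f\,\bar e_\alpha(\mathcal D,x)^2.$$

A standard Gaussian law conditioned on a convex set satisfies $\operatorname{Var}(F)\le\mathbb E|\nabla F|^2$ for smooth $F$ (Brascamp and Lieb, 1976). The set $\Omega$ is convex, and $\beta_f(x)$ is a polynomial in $g$. Integrating over $x$ and using (12),
$$\bar{\mathbb E}\|\beta_f-\bar{\mathbb E}\beta_f\|^2\le C_1n\tau^2/s\le C_1\tau^2k/\Lambda.$$

Define $Y=(m_f-\bar{\mathbb E}m_f)/\{\tau\alpha(1-\alpha)\}$ on $\Omega$, and $Y=0$ otherwise. Since $\Omega$ is symmetric, $\bar{\mathbb E}f=0$. Moreover, $\mathbb E(\|G\|^2\mathbb I_{\Omega^c})=o(k)$ by Cauchy–Schwarz. Equation (13) now gives
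$$\mathbb E\|Y-G\|^2\le\{C/\Lambda+o(1)\}\,k,$$
with $C$ independent of $\Lambda$. Choose $\Lambda$ so that this is at most $c_0k$ for large $n$. Lemma A.3 yields
$$\sup_{g\in\Omega}\|m_f\|_\square\ge c\,\tau j^{d-1/2}k^{-1/2}\ge c\sqrt{h^d/n}\,(\log n)^{d-1/2}.$$
Finally, $\int_{x\ge u}m_f$ equals $\Delta(p;\alpha,u+\mathcal Q)$ under $P_f$, and $u+\mathcal Q$ is a unit hypercube. ∎

### A.7 Proof of Lemma A.3

We include this proof for completeness. The Riesz product argument for $d=2$ follows Temlyakov (1995). For $d\ge3$, Riesz products of the amplitude below, with the remainder controlled in quadratic mean after projection and integration, appear in Wengiel (2026).

Let $\eta_R$ be the tensor product of the Haar functions that equal $1$ on the left half and $-1$ on the right half of each side of $R$. A shape is a vector $\mathbf r\in\mathbb N_0^d$ with $\sum_ir_i=j$, describing side lengths $2^{-r_i}$. Put
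$$\rho_{\mathbf r}=\sum_{R\text{ of shape }\mathbf r}\operatorname{sgn}(g_R)\,\eta_R,\qquad\theta=\tfrac14(j+1)^{-(d-2)/2},\qquad\Psi_t=\prod_{\mathbf r}(1+t\theta\rho_{\mathbf r}).$$
Note that $\theta^2q\asymp j$. The fields $\rho_{\mathbf r}$ are independent, and each is a fair sign at every point. Thus $\Psi_t\ge0$ and $\mathbb E\|\Psi_t\|_{L^1}=1$ for $|t|\le2$.

For a set $E$ of shapes, write $\rho_E=\prod_{\mathbf r\in E}\rho_{\mathbf r}$. Expanding the products gives
$$\Psi:=\frac{8(\Psi_1-\Psi_{-1})-(\Psi_2-\Psi_{-2})}{12}=\theta\sum_{\mathbf r}\rho_{\mathbf r}+\nu,\qquad\nu=\sum_{|E|\ge5}\lambda_{|E|}\theta^{|E|}\rho_E,$$
where $|\lambda_m|\le2^m$ and $\mathbb E\|\Psi\|_{L^1}\le3/2$.

**Walsh expansion.** Give a one-dimensional Walsh function level $t$ if the last binary digit it involves is digit $t+1$. Give the constant function level zero, and add levels across coordinates. There are at most $C(m+1)^{d-1}2^m$ Walsh functions of level $m$. For each such function $w$, the operator $\mathcal Iy(x)=\int_{0\le u\le x}y(u)\,du$ satisfies $\|\mathcal Iw\|\le2^{-m}$.

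Different fields $\rho_E$ are uncorrelated. The covariance of each depends only on the digitwise sum modulo two of its two arguments. Any linear combination $y$ of them therefore has uncorrelated Walsh coefficients, and
$$\mathbb E\|\mathcal Iy\|^2\le\sum_w4^{-\operatorname{level}(w)}\,\mathbb E\langle y,w\rangle^2.\tag{14}$$
The same holds for the projection of $y$ on any set of Walsh functions.

Split $\nu=\nu_{\rm lo}+\nu_{\rm hi}$ into levels at most $j$ and levels above $j$. We claim that
$$\mathbb E\|\nu_{\rm lo}\|^2\le C,\qquad\mathbb E\|\mathcal I\nu_{\rm hi}\|^2\le Cj4^{-j}.\tag{15}$$

**The case $d=2$.** Suppose the first entries of the shapes in $E$ have minimum $t$ and maximum $t+m$, where $m\ge1$. In each coordinate, exactly one factor of $\rho_E$ has the shortest side. So $\rho_E$ is a combination of Haar functions with side lengths $2^{-(t+m)}$ and $2^{-(j-t)}$, and it has level $j+m$. Hence $\nu_{\rm lo}=0$.

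For each $m$ there are at most $q2^m$ such sets $E$, and their coefficients are at most one in absolute value. By (14),
$$\mathbb E\|\mathcal I\nu\|^2\le\sum_{m\ge1}q\,2^m4^{-j-m}=(j+1)4^{-j}.$$

**The case $d\ge3$.** Let $\mathcal N(u,u')$ be the number of shapes for which $u$ and $u'$ lie in the same rectangle. The covariance of $\rho_{\mathbf r}(u)$ and $\rho_{\mathbf r}(u')$ is $\pm1$ for these shapes and zero for the others. Therefore
$$|\mathbb E\,\nu(u)\nu(u')|\le\sum_{l\ge5}\frac{(4\theta^2\mathcal N)^l}{l!}\le(4\theta^2\mathcal N)^5e^{4\theta^2\mathcal N}.$$

Let $t_i$ be the number of initial binary digits shared by $u_i$ and $u_i'$, and put $m=\sum_it_i-j$. Then $\mathcal N=0$ if $m<0$. For $m\ge0$, counting the shapes with $r_i\le t_i$ for all $i$ gives
$$\mathcal N\le\min(m+1,j+1)^{d-1},\qquad\text{so}\qquad4\theta^2\mathcal N\le(m+1)/4.$$
The pairs $(u,u')$ with a given $m$ have measure $\binom{j+m+d-1}{d-1}2^{-j-m-d}$, which is at most $q(m+1)^{d-1}2^{-j-m}$. Since $e^{1/4}<2$, summing over $m$ shows that every Walsh function $w$ satisfies
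$$\mathbb E\langle\nu,w\rangle^2\le\iint|\mathbb E\,\nu(u)\nu(u')|\,du\,du'\le C\theta^{10}q\,2^{-j}.$$

There are at most $Cq2^j$ Walsh functions of level at most $j$. The sum of $4^{-\operatorname{level}(w)}$ over the remaining ones is at most $Cq2^{-j}$. Hence
$$\mathbb E\|\nu_{\rm lo}\|^2\le C\theta^{10}q^2,\qquad\mathbb E\|\mathcal I\nu_{\rm hi}\|^2\le C\theta^{10}q^2\,4^{-j}.$$
As $\theta^{10}q^2\le Cj^{8-3d}\le C$, claim (15) follows.

**Duality.** Put $\mu=\Psi-\nu_{\rm lo}=\theta\sum_{\mathbf r}\rho_{\mathbf r}+\nu_{\rm hi}$ and $T=\mathcal I\mu$. Each $\rho_{\mathbf r}$ has level $j$, so (14) and (15) give
$$\mathbb E\|\mu\|_{L^1}\le C,\qquad\mathbb E\|T\|^2\le Cj4^{-j}.$$
For $|E|\ge2$, independence gives $\mathbb E(g_R\rho_E)=0$. Only the linear part of $\mu$ therefore contributes to $\mathbb E\langle G,T\rangle$. Direct integration gives $\langle\chi_R,\mathcal I\eta_R\rangle=8^{-d}2^{-3j/2}$, so
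$$\mathbb E\langle G,T\rangle=\sqrt{2/\pi}\;8^{-d}\,\theta k\,2^{-3j/2}\ge c\sqrt{jk}\,2^{-j}.$$

By Fubini's theorem, $|\langle Y,T\rangle|\le\|Y\|_\square\|\mu\|_{L^1}$. If $\|Y\|_\square\le t$ and $\mathbb E\|Y-G\|^2\le c_0k$, Cauchy–Schwarz gives
$$Ct\ge\mathbb E\langle Y,T\rangle\ge(c-C\sqrt{c_0})\sqrt{jk}\,2^{-j}.$$
Since $\sqrt{jk}\,2^{-j}=\sqrt j\,q\,k^{-1/2}\asymp j^{d-1/2}k^{-1/2}$, taking $c_0$ small completes the proof. ∎
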